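\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{A circulation criterion for the approximate controllability of a non-homogeneous Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\dot y=\Delta y+u(t)\cdot(\nabla y+b)$ with Dirichlet conditions, on a bounded connected Lipschitz domain and with a H\"older continuous field $b$. We prove that it is globally approximately controllable in $L^2$ if and only if $b$ is not a gradient, and that any time $T>0$ then suffices. On $C^2$ domains the cost is at most $e^{C/T}$ as $T\to0$. This order is attained for large targets if $\curl b$ vanishes near the boundary. If the domain is strictly convex and $\curl b$ vanishes on no ball near the boundary, the cost is only of order $T^{-1/2}$, and the optimal stabilization cost tends to zero with the control weight.
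\end{abstract}

\section{Introduction}
The subject of this paper is the bilinear system
\begin{equation}\label{sys}
\begin{cases}
\dot y=\Delta y+\sum_{i=1}^N u_i(t)\big(\frac{\partial y}{\partial x_i}+b_i\big)&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Throughout, $\Omega\subset\R^N$ is a bounded connected Lipschitz open set, and $b=(b_i)\in C^{0,\alpha}(\overline\Omega;\R^N)$ with $0<\alpha\le1$. The $N$ controls depend on time only.

\medskip
Ammari, Ouzahra and Yahyaoui \cite{AOY} considered \eqref{sys} as a model of diffusion under a controlled velocity. They took $N\le3$ and $b_i\in H^2\cap H^1_0$, so that $b$ is H\"older continuous. They obtained a stabilizing minimizer of
\begin{equation}\label{J}
J_r(u)=\int_0^\infty\|y(t)\|_{L^2}^2\,dt+\frac r2\int_0^\infty|u(t)|^2dt .
\end{equation}
The free equation is already stable, and in their one-dimensional simulation the optimal control gains little over $u=0$. This leads us to ask which states the controls can reach, and what the term $b$ contributes.

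\medskip
For Fokker-Planck equations, local exact controllability is known with controls that also depend on $x$ \cite{DL}, and with a scalar control in dimension one \cite{ACU}. Global approximate controllability by finitely many scalar controls is usually obtained by saturation or Lie brackets, for suitable profiles on a manifold without boundary (see \cite{AS,DPU,BDP,BP}). For \eqref{sys} we find a necessary and sufficient condition: \emph{$b$ must have non-zero circulation along some closed curve in $\Omega$}. This condition is not local. The formal bracket of two control fields is $\pm(\partial_ib_j-\partial_jb_i)$, and on an annulus the system can be approximately controllable although this bracket vanishes identically.

\medskip
Section \ref{s2} contains the preliminary estimates. In Section \ref{s3} we prove the criterion, then study the cost of fast controls and apply the result to \eqref{J}. Section \ref{s4} gives examples.

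\section{Notation and preliminary estimates}\label{s2}
Let $H=L^2(\Omega)$, with norm $\|\cdot\|$, and $V=H_0^1(\Omega)$. We write $S(t)$ for the Dirichlet heat semigroup and $\lambda_1$ for the first eigenvalue of $-\Delta$. Unless stated otherwise, constants depend only on $\Omega$ and $b$. We shall use the standard bound
\begin{equation}\label{L1}
\|S(t)f\|\le Ct^{-N/4}\|f\|_{L^1}.
\end{equation}

Let $u\in U:=L^2(0,T;\R^N)$ and $f\in L^2(0,T;H)$. The problem $\dot y=\Delta y+u\cdot\nabla y+f$, $y(0)=y_0$, has a unique solution with $y\in L^2(0,T;V)$ and $\dot y\in L^2(0,T;V^*)$ (see \cite[Lemma 1]{AOY}). Since $\int y\,u\cdot\nabla y=0$, it satisfies
\begin{equation}\label{energy}
\|y(t)\|\le\|y_0\|+\int_0^t\|f(s)\|\,ds .
\end{equation}
For \eqref{sys} we define the cost
$$\mathcal C_T(y_0,y_1,\varepsilon)=\inf\{\|u\|_U:\ \|y(T)-y_1\|\le\varepsilon\}.$$

Let $d$ be the signed distance to $\partial\Omega$, negative in $\Omega$. A \emph{boundary strip} is a set $\{-d_0<d<0\}$ with $d_0>0$. Since $\Omega$ is Lipschitz, there are $k,t_0\in(0,1)$ and a finite set $E$ of unit vectors such that each $p\in\partial\Omega$ has a vector $e_p\in E$ with
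\begin{equation}\label{cone}
d(p+te_p)\ge kt,\quad d(p-te_p)\le-kt\quad(0\le t\le t_0).
\end{equation}
For each unit vector $\nu$ we fix a point $p_\nu\in\partial\Omega$ maximizing $x\cdot\nu$ on $\overline\Omega$.

We say that $b$ is a gradient in an open subset of $\Omega$ if $b=\nabla\beta$ there for some $C^1$ function $\beta$. Equivalently, its circulation along every closed polygon in that set is zero. On a bounded Lipschitz domain, $\beta$ is then bounded.

\begin{lem}\label{trunc}
Let $O\subset\R^N$ be open, and suppose that $b=\nabla\beta$ in $O\cap\Omega$ with $-\kappa\le\beta\le0$. Let $y$ solve \eqref{sys} and set $w=(y+\beta)_+$. Let $\zeta(t,x)=\eta(t,x-c(t))$, where $\eta$ is $C^1$ and $\dot c=-u$. On any compact time interval on which $\zeta$ is supported in $O$, we have
\begin{equation}\label{id}
\begin{aligned}
\frac12\frac d{dt}\int_\Omega\zeta^2w^2={}&-\int_\Omega(\zeta\nabla w-\zeta b)\cdot(\zeta\nabla w+2w\nabla\zeta)\\
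&+\int_\Omega\zeta\,\eta_t(t,x-c(t))\,w^2 .
\end{aligned}
\end{equation}
\end{lem}
\begin{pf}
As $0\le w\le y_+$, the function $\zeta^2w$ belongs to $V$, and we test \eqref{sys} with it. The usual chain rule gives
$$\langle\dot y,\zeta^2w\rangle=\frac12\frac d{dt}\int\zeta^2w^2-\int\zeta\zeta_tw^2 .$$
We have $\nabla y+b=\nabla w$ on $\{w>0\}$, and $\nabla w=0$ almost everywhere on $\{w=0\}$. So the Laplacian gives the first term on the right of \eqref{id}, and the control gives $-\int\zeta w^2u\cdot\nabla\zeta$. It remains to note that $\zeta_t-u\cdot\nabla\zeta=\eta_t$.
\end{pf}

A \emph{path} is a polygonal line $\gamma:[0,L]\to\R^N$, parametrized by arc length, with $\gamma(0)=0$. We write $|\gamma|=L$. The path is \emph{sweeping} if $\diam\gamma\ge\diam\Omega+2$. For $x\in\Omega$, let $\sigma(x)$ be the first $s$ with $x+\gamma(s)\notin\Omega$, and let $\sigma(x)=L$ if there is none. Set
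\begin{align*}
\Omega_\gamma&=\{x:\ x+\gamma([0,L])\subset\Omega\},\\
F_\gamma(x)&=\int_0^{\sigma(x)}b(x+\gamma(s))\cdot\gamma'(s)\,ds .
\end{align*}
Thus all points of $\Omega$ are translated along $\gamma$, and each collects the line integral of $b$ until it meets the wall. The open set $\Omega_\gamma$ consists of the survivors.

\begin{lem}\label{fast}
Let $\gamma$ be a sweeping path of length $L$, let $0<\delta\le1$, and let $u(t)=\frac L\delta\gamma'(L-Lt/\delta)$ on $(0,\delta)$. Then
$$\|y(\delta)-F_\gamma\|\le C(L+\|y_0\|)\,\delta^{\alpha/6}.$$
\end{lem}
\begin{pf}
Put $\varrho=\delta^{1/3}$ and $d_s(x)=\max_{s'\le s}d(x+\gamma(s'))$. We first show that $Y_s=\{x\in\Omega:|d_s(x)|\le\varrho\}$ satisfies
\begin{equation}\label{layer}
|Y_s|\le C\varrho,\quad\text{uniformly in $\gamma$ and $s$.}
\end{equation}
If $x\in Y_s$, some point $x+\gamma(s')$ with $s'\le s$ lies within $\varrho$ of a point $p\in\partial\Omega$. By \eqref{cone}, $x$ belongs to one of the sets
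$$Y_{s,e}=\{x\in Y_s:\ d_s(x+te)\ge kt-\varrho\ \text{ for }0\le t\le t_0\},$$
with $e\in E$. A segment of length $t_0$ parallel to $e$ meets $Y_{s,e}$ in a set of diameter at most $2\varrho/k$. Fubini's theorem gives \eqref{layer}.

Let $W$ be a Brownian motion in $\R^N$. Set $Z_t=x+\gamma(Lt/\delta)+\sqrt2W_t$, and let $t_x$ be the exit time of $Z$ from $\Omega$. The control is piecewise constant, and the Feynman-Kac formula reads
\begin{align*}
y(\delta,x)={}&\mathbb E\big[1_{\{t_x>\delta\}}y_0(Z_\delta)\big]\\
&+\int_0^L\mathbb E\big[1_{\{t_x>\delta s/L\}}b(Z_{\delta s/L})\big]\cdot\gamma'(s)\,ds .
\end{align*}
Let $\mathcal G=\{\sup_{t\le\delta}\sqrt2|W_t|<\varrho\}$. Doob's inequality gives $\mathbb P(\mathcal G^c)\le2N\delta/\varrho^2=2N\varrho$. On $\mathcal G$ we have $t_x\le\delta$ for every $x$, since $\gamma$ is sweeping. By Minkowski's inequality, the first term has norm at most $2N\varrho\|y_0\|$.

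On $\mathcal G$, for $s<L$ and $x\notin Y_s$, the conditions $t_x>\delta s/L$ and $\sigma(x)>s$ are both equivalent to $d_s(x)<0$. So the second expectation differs from $1_{\{\sigma(x)>s\}}b(x+\gamma(s))$ by at most $C(\varrho^\alpha+1_{Y_s}(x))$. By \eqref{layer}, this error has norm at most $C\varrho^{\alpha/2}$ in $H$. Integration in $s$ ends the proof.
\end{pf}

Fix a segment $\pi_*$ of length $\diam\Omega+2$. A \emph{list} is a finite sequence of paths $\Pi=(\pi_0,\dots,\pi_n)$ with $\pi_n=\pi_*$. Starting from $K_{-1}=\Omega$, we define its survivor sets and its \emph{cells} by
$$K_j=K_{j-1}\cap\Omega_{\pi_j},\qquad A_j=K_{j-1}\setminus K_j .$$
As $K_n=\emptyset$, the cells partition $\Omega$. We put $g_\Pi=\sum_jF_{\pi_j}1_{A_j}$. Note that $|g_\Pi|\le\|b\|_\infty\max_j|\pi_j|$, whatever the value of $n$.

\begin{lem}\label{insert}
Let $\Pi$ be a list, and let $\Lambda_0,\dots,\Lambda_n$ be closed paths, possibly trivial, with $K_{j-1}\subset\Omega_{\Lambda_j}$. There is a sweeping path $\gamma$ of length $2\sum_j(|\Lambda_j|+|\pi_j|)$ such that
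$$F_\gamma=g_\Pi+\sum_jF_{\Lambda_j}1_{A_j}.$$
\end{lem}
\begin{pf}
For $j=0,\dots,n$ in turn, follow $\Lambda_j$, then $\pi_j$, and then retrace both backwards. A point of $A_j$ survives the blocks of index less than $j$, and collects zero in each of them. It then survives $\Lambda_j$ and meets the wall during $\pi_j$.
\end{pf}

\section{Characterization of the controllable systems}\label{s3}

\subsection{The circulation criterion}
Suppose that $b$ is not a gradient in $\Omega$. After translating the coordinates, we can fix a closed path $\Lambda$ and $\rho_0,h_0>0$ such that
\begin{equation}\label{h}
\overline B(0,\rho_0)\subset\Omega_\Lambda,\qquad h:=F_\Lambda\ge h_0\ \text{ on }\overline B(0,\rho_0).
\end{equation}
The function $h$ is continuous on this ball. Repeating $\Lambda$ produces only integer multiples of $h$. The next lemma shows that diffusion removes this restriction.

\begin{lem}\label{round}
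Assume \eqref{h}. Let $\Pi=(\pi_0,\dots,\pi_n)$ be a list with $K_0\subset B(0,\rho_0)$ and $|\pi_j|\le\ell$. Let $a_1,\dots,a_n\in[-a,a]$, $m\ge1$ and $\tau>0$. There is a sweeping path $\gamma$ with $|\gamma|\le C(n+m)(1+\ell+a)$ and
$$\Big\|S(\tau)\Big(F_\gamma-g_\Pi-h\sum_{j\ge1}a_j1_{A_j}\Big)\Big\|\le C\tau^{-N/4}m^{-1/2}.$$
\end{lem}
\begin{pf}
The points which exit along $\pi_j$ exactly at parameter $s$ lie in the null set $\partial\Omega-\pi_j(s)$. Hence $|K_{j-1}\cap\Omega_{\pi_j|_{[0,s]}}|$ is continuous in $s$. Before each $\pi_j$ with $j\ge1$, insert into the list suitable initial arcs of $\pi_j$, in order of increasing length. This leaves $g_\Pi$ unchanged, and splits $A_1,\dots,A_n$ into at most $n+m|\Omega|$ cells $A_i'\subset A_{j(i)}$, each of measure at most $1/m$.

Let $n_i$ be independent random integers with mean $a_{j(i)}$ and $|n_i-a_{j(i)}|\le1$. By independence and \eqref{L1},
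$$\mathbb E\Big\|\sum_i(n_i-a_{j(i)})S(\tau)(h1_{A_i'})\Big\|^2\le C\tau^{-N/2}\sum_i|A_i'|^2 .$$
The last sum is at most $|\Omega|/m$. Fix an outcome for which the squared norm does not exceed its mean. Apply Lemma \ref{insert} with the trivial loop for $A_0$, and with $\Lambda$ repeated $|n_i|$ times for $A_i'$, reversed if $n_i<0$.
\end{pf}

\begin{thm}\label{main}
The following alternative holds.
\begin{itemize}
\item[(i)] If $b$ is a gradient in $\Omega$, then for all $u$, $y_0$ and $t$,
$$\|y(t)\|\le e^{-\lambda_1t/2}\|y_0\|+C .$$
\item[(ii)] If $b$ is not a gradient in $\Omega$, let $T,R,\varepsilon>0$ and $y_1\in H$. There is one piecewise constant control such that $\|y(T)-y_1\|\le\varepsilon$ for every $y_0$ with $\|y_0\|\le R$.
\end{itemize}
\end{thm}
\begin{pf}
(i) Choose the potential so that $-\kappa\le\beta\le0$. Lemma \ref{trunc} with $\zeta=1$ gives
$$\frac d{dt}\|w\|^2\le-\|\nabla w\|^2+\|b\|^2\le-\lambda_1\|w\|^2+\|b\|^2 .$$
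Since $w\le y_+\le w+\kappa$, we get $\|y_+(t)\|\le e^{-\lambda_1t/2}\|(y_0)_+\|+C$. The same argument for $(-y,-b)$ bounds $y_-$, and (i) follows.

(ii) We use \eqref{h} and put $\tau=T/2$.

\emph{Step 1: small survivor sets.} For all small $\theta>0$ there is a path $\pi^\theta$, of length bounded independently of $\theta$, with
\begin{equation}\label{small}
B(0,k\theta)\subset\Omega_{\pi^\theta}\subset(-\theta,\theta)^N .
\end{equation}
Indeed, let $\nu$ be one of the $2N$ signed coordinate vectors and let $p=p_\nu$. Join $0$ to $p-t_0e_p$ by a fixed polygon in $\Omega$, and continue straight to $p-\theta e_p$. For small $\theta$, we have $d\le-k\theta$ along this path by \eqref{cone}. Any survivor $x$ satisfies $(x+p-\theta e_p)\cdot\nu<p\cdot\nu$, so $x\cdot\nu<\theta$. We let $\pi^\theta$ run forth and back along each of these $2N$ paths.

Set $Q_\theta=\theta^{-1}\Omega_{\pi^\theta}$. Choose small numbers $\theta_j$, $j\ge0$, with
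$$2\sqrt N\theta_0\le\rho_0,\qquad2\sqrt N\theta_{j+1}\le k\theta_j/2,$$
such that $1_{Q_{\theta_j}}$ converges weakly in $L^2((-1,1)^N)$. Its limit $\chi$ satisfies $\int\chi\ge|B(0,k)|>0$. Let $(z_j)$ be a dense sequence in $B(0,k/2)$. Let $\pi_j$ be the segment from $0$ to $-\theta_jz_j$, followed by the translate of $\pi^{\theta_j}$. Then $\Omega_{\pi_j}=\theta_j(z_j+Q_{\theta_j})$ and
$$B(0,k\theta_j/2)\subset\Omega_{\pi_j}\subset B(0,2\sqrt N\theta_j).$$
These sets decrease, so $K_j=\Omega_{\pi_j}$.

\emph{Step 2: the functions $S(\tau)(h1_{K_j})$ span a dense subspace of $H$.} Suppose that $\varphi\ne0$ is orthogonal to all of them. The function $S(\tau)\varphi$ is non-zero and real analytic in the connected set $\Omega$. Let $P$ be its first non-zero homogeneous Taylor term at $0$. Divide the identity $\int_{K_j}h\,S(\tau)\varphi=0$ by $\theta_j^{N+\deg P}$, and pass to the limit along a subsequence with $z_j\to z$. We obtain
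$$h(0)\int P(z+\xi)\chi(\xi)\,d\xi=0\qquad\text{for all }|z|<k/2 .$$
The left side is a polynomial in $z$ whose leading part $h(0)P(z)\int\chi$ is non-zero. This is a contradiction.

\emph{Step 3: the control.} Let $\Pi_n=(\pi_0,\dots,\pi_{n-1},\pi_*)$. The functions $g_{\Pi_n}$ are uniformly bounded, and $g_{\Pi_{n'}}=g_{\Pi_n}$ outside $K_{n-1}$ when $n'\ge n$. So they converge in $H$ to some $g$. By Step 2, there is a finite sum $f=h\sum c_j1_{K_j}$ with $\|S(\tau)(g+f)-y_1\|\le\varepsilon/4$.

For large $n$, we have $\|g_{\Pi_n}-g\|\le\varepsilon/4$, and $f$ has the form $h\sum_{j\ge1}a_j1_{A_j}$ for the cells of $\Pi_n$. Lemma \ref{round} with $m$ large gives a sweeping path with $\|S(\tau)F_\gamma-y_1\|\le3\varepsilon/4$. Use the control of Lemma \ref{fast} on $(\tau-\delta,\tau)$, and $u=0$ at all other times. For small $\delta$ we have $\|y(\tau)-F_\gamma\|\le\varepsilon/4$ whenever $\|y_0\|\le R$. Since $y(T)=S(\tau)y(\tau)$, this proves (ii).
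\end{pf}

\subsection{The cost for a short time-horizon}
We use the following result of Phung, Wang and Xu \cite[Theorem 2.1(iv)]{PWX}, a form of the Lebeau-Robbiano spectral inequality. If $\partial\Omega$ is $C^2$ and $D\subset\Omega$ is a ball, there is $C=C(\Omega,D)$ such that, for all $t,\varepsilon'>0$ and $\varphi\in H$,
\begin{equation}\label{obs}
\|S(t)\varphi\|\le\frac{e^{C(1+1/t)}}{\varepsilon'}\|S(t)\varphi\|_{L^2(D)}+\varepsilon'\|\varphi\| .
\end{equation}

\begin{thm}\label{upper}
Suppose that $\partial\Omega$ is $C^2$ and that $b$ is not a gradient in $\Omega$. Let $T,\varepsilon\in(0,1]$, $R\ge1$ and $\|y_1\|\le R$. There is a piecewise constant control with
$$\|u\|_{L^\infty}\le\big(Re^{1/T}/\varepsilon\big)^C$$
such that $\|y(T)-S(T)y_1\|\le\varepsilon$ whenever $\|y_0\|\le R$. In particular, for all $y_0,y_1\in H$ and $\varepsilon>0$,
$$\limsup_{T\to0}\,T\log\mathcal C_T(y_0,y_1,\varepsilon)\le C .$$
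\end{thm}
\begin{pf}
We keep \eqref{h}, and put $\tau=T/2$ and $\Theta=Re^{1/T}/\varepsilon\ge e$. An integer $m$ will be chosen at the end. No constant below depends on it.

\emph{Step 1: cells of small diameter.} The outer normal at $p_\nu$ is $\nu$. So there is $\rho_1>0$ with $B(p_\nu-\rho_1\nu,\rho_1)\subset\Omega$ for all $\nu$. The centres of these balls can be joined to $0$ by polygons of bounded length inside a fixed compact subset of $\Omega$. Hence, for some $\rho\in(0,\rho_0]$, each point $p_\nu-2\rho\nu$ is joined to $0$ by a polygon of bounded length on which $d\le-2\rho$. For $0\le s\le\rho$, let $\pi(s,\nu)$ be this polygon, continued straight to $p_\nu-s\nu$. Every survivor of $\pi(s,\nu)$ satisfies $x\cdot\nu<s$.

Suppose that $|x|<\rho$ and that $x$ does not survive $\pi(s,\nu)$. It can exit only on the last segment, which it starts inside the ball $B(p_\nu-2\rho\nu,2\rho)\subset\Omega$. So it ends outside this ball. With $\xi=x-s\nu$, this means $|\xi+2\rho\nu|\ge2\rho$, that is, $\xi\cdot\nu\ge-|\xi|^2/(4\rho)$. Therefore
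\begin{equation}\label{cap}
|x|^2=s^2+2s\,\xi\cdot\nu+|\xi|^2\ge s^2+\tfrac12|x-s\nu|^2 .
\end{equation}

We build a list $\Pi$ as follows. Start with $\pi_0=\pi^\theta$ from \eqref{small}, for a fixed $\theta\le\rho/\sqrt N$. Thus
$$D:=B(0,k\theta)\subset K_0\subset B(0,\rho).$$
Then perform $m$ rounds, and end with $\pi_*$. Round $i$ consists of the paths $\pi(s_i,\nu)$, where $s_i=\rho(1-i/m)$ and $\nu$ runs over an $m^{-1/2}$-net of the unit sphere with at most $Cm^N$ points.

If $|x|<\rho$, some $\nu$ in the net satisfies $x\cdot\nu\ge|x|-\rho/m$. So the survivors of round $i$ satisfy $|x|<s_i+\rho/m$. Consequently the points entering round $i$ satisfy $|x|<s_i+2\rho/m$. By \eqref{cap}, the cell of $\pi(s_i,\nu)$ lies in $\{|x-s_i\nu|^2\le8\rho^2/m\}$. The last cell lies in $B(0,\rho/m)$. We have obtained
$$n\le Cm^{N+1},\quad|\pi_j|\le C,\quad\diam A_j\le\frac{6\rho}{\sqrt m}\ \ (j\ge1).$$

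\emph{Step 2: a correction supported in $D$.} Let $z=S(\tau)y_1-g_\Pi$, so that $\|z\|\le C_0R$. By \eqref{obs} with $\varepsilon'=\varepsilon/(3C_0R)$,
$$|\langle S(\tau)z,\varphi\rangle|\le\Theta^{C_1}\|S(\tau)\varphi\|_{L^2(D)}+\frac\varepsilon3\|\varphi\|\qquad(\varphi\in H).$$
The Hahn-Banach theorem gives $f\in H$, vanishing outside $D$, with
$$\|f\|\le\Theta^{C_1},\qquad\|S(\tau)(z-f)\|\le\varepsilon/3 .$$

\emph{Step 3: realization of $f$.} Put $\tilde f=f1_{\{|f|\le m\}}$, so that $\|f-\tilde f\|_{L^1}\le\|f\|^2/m$. For $j\ge1$ let $a_j=\int_{A_j}\tilde f\big/\int_{A_j}h$, with $a_j=0$ for null cells. Then $|a_j|\le m/h_0$.

The function $q=\tilde f-h\sum a_j1_{A_j}$ vanishes on $A_0$, has zero integral on each cell, and satisfies $\|q\|_{L^1}\le2\|f\|_{L^1}$. Interior estimates for the heat equation give $|\nabla S(\tau)\varphi|\le C\tau^{-N/4-1/2}\|\varphi\|$ on $B(0,\rho)$. By duality and Step 1,
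$$\|S(\tau)q\|\le C\tau^{-N/4-1/2}m^{-1/2}\|f\| .$$
Together with \eqref{L1} and Lemma \ref{round}, this yields a sweeping path with $|\gamma|\le Cm^{N+2}$ and
$$\|S(\tau)F_\gamma-S(T)y_1\|\le\varepsilon/3+\Theta^{C_2}m^{-1/2}.$$

Take $m=\lceil(3\Theta^{C_2}/\varepsilon)^2\rceil$, so that $|\gamma|\le\Theta^{C_3}$. For $C_4$ large and $\delta=\Theta^{-C_4}$, we have $\delta\le\tau$, and the error in Lemma \ref{fast} is at most $\varepsilon/3$. We use that control on $(\tau-\delta,\tau)$ and zero elsewhere. Its size is $|\gamma|/\delta\le\Theta^{C_3+C_4}$. The last assertion follows because $S(T)y_1\to y_1$.
\end{pf}

The order $e^{C/T}$ cannot be improved in general. Below, $\curl b=0$ means that $\partial_ib_j=\partial_jb_i$ in the sense of distributions.

\begin{thm}\label{lower}
Suppose that $\curl b=0$ in a boundary strip. For each $y_0\in H$ there are $M,c_0,T_0>0$ with the following property. If $T\le T_0$, $y_1\ge M$ in $\Omega$, and $u\in U$ achieves $\|y(T)-y_1\|\le1$, then
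$$\int_0^T\|y(t)\|^2dt\ge e^{c_0/T}\quad\text{and}\quad\|u\|_U\ge e^{c_0/T}.$$
\end{thm}
\begin{pf}
Each boundary point has a neighbourhood whose intersection with $\Omega$ is a simply connected Lipschitz domain inside the strip. By compactness, there are $\rho\in(0,t_0]$ and $\kappa$ such that, for every $p\in\partial\Omega$, the field $b$ has a potential in $\Omega\cap B(p,9\rho)$ with values in $[-\kappa,0]$.

Let $T\le1$ and $X(t)=\int_t^Tu$. We choose a time $s$ and a boundary point $p$.
\begin{itemize}
\item If $|X|<4\rho$ on $[0,T]$, take $s=0$ and any $p$.
\item Otherwise, let $s$ be the last time with $|X(s)|=4\rho$. Write $X(s)=4\rho\nu$ and take $p=p_\nu$.
\end{itemize}
Put $q=p-\rho e_p$ and $c(t)=q+X(t)$. Fix a smooth function $0\le\chi\le1$, supported in $B(0,3\rho)$ and equal to $1$ on $B(0,2\rho)$. Set
$$\eta=\chi e^{-\phi},\qquad\phi(t,x)=\frac{(|x|-\rho)_+^2}{16(2T-t)} .$$
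For $t\in[s,T]$, the function $\zeta=\eta(t,x-c(t))$ is supported in $B(p,9\rho)$, so Lemma \ref{trunc} applies. In the second case, $\zeta(s,\cdot)$ is supported in the half-space $(x-p)\cdot\nu\ge0$, which does not meet $\Omega$. So in both cases $\int\zeta^2w^2\le\|y_0\|^2$ at time $s$.

For any vectors $v_1,v_2,v_3$ we have
$$-(v_1-v_2)\cdot(v_1+2v_3)\le\tfrac14|v_2+2v_3|^2\le\tfrac12|v_2|^2+2|v_3|^2 .$$
Moreover $\phi_t=4|\nabla\phi|^2$, whence
$$4|\nabla\eta|^2+2\eta\eta_t\le8e^{-2\phi}|\nabla\chi|^2\le Ce^{-\rho^2/(16T)} .$$
We insert these two inequalities in \eqref{id} and integrate over $(s,T)$. At time $T$ we have $\zeta=1$ on the ball $B=B(q,k\rho)\subset\Omega$. Therefore
$$\int_Bw(T)^2\le\|y_0\|^2+\|b\|^2+Ce^{-\rho^2/(16T)}\int_0^T\|y\|^2dt .$$
On the other hand, $w(T)\ge M-\kappa-|y(T)-y_1|$, so
$$\|w(T)\|_{L^2(B)}\ge(M-\kappa)|B|^{1/2}-1 .$$
Choose $M$ so that the right side equals $(\|y_0\|^2+\|b\|^2+1)^{1/2}$. This choice does not depend on $u$ or $T$. Using also \eqref{energy}, we find
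$$C^{-1}e^{\rho^2/(16T)}\le\int_0^T\|y\|^2dt\le\big(\|y_0\|+\|b\|\,\|u\|_U\big)^2 ,$$
and both bounds follow for small $T$.
\end{pf}

\subsection{Inexpensive controls and optimal stabilization}
Circulation near the wall changes the order of the cost. We call $\Omega$ strictly convex if it is convex and $\partial\Omega$ contains no segment.

\begin{thm}\label{cheap}
Suppose that $\Omega$ is strictly convex, and that some boundary strip contains no ball in which $b$ is a gradient.
\begin{itemize}
\item[(i)] If $0<\varepsilon<\|y_1-y_0\|$, there are $c_1,c_2>0$, depending also on $y_0,y_1,\varepsilon$, such that for all small $T$,
$$c_1T^{-1/2}\le\mathcal C_T(y_0,y_1,\varepsilon)\le c_2T^{-1/2}.$$
\item[(ii)] We have $\inf_uJ_r(u)\to0$ as $r\to0$, uniformly for $y_0$ in bounded subsets of $H$.
\end{itemize}
\end{thm}
\begin{pf}
In Steps 1 to 3 we show that the functions $F_\gamma$, with $\gamma$ sweeping, are dense in $H$. It suffices to approximate a function $f\in C(\overline\Omega)$.

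Assume $0\in\Omega$, and let $\mu$ be the gauge of $\Omega$. Thus $\mu$ is sublinear and $\Omega=\{\mu<1\}$. Fix $\theta\in(0,1/4)$ and set $\Sigma=\{\theta\le\mu\le1-\theta\}$. For $z\in\Sigma$, let $p(z)=z/\mu(z)\in\partial\Omega$, and let $\pi_z$ be the segment from $0$ to $p(z)-z$. Let $G(z)$ be the line integral of $b$ over $[z,p(z)]$.

\emph{Step 1: loops.} The convex open set $z+(1-\mu(z))\Omega\subset\Omega$ contains $z$ and has $p(z)$ in its closure. It therefore contains a ball of the strip, and $b$ is not a gradient in it. So there is a closed path $\Gamma$ with $\max_\Gamma\mu<1-\mu(z)$ and $F_\Gamma(z)\ne0$.

The map $t\mapsto F_{t\Gamma}(z)$ is continuous on $[0,1]$ and vanishes at $0$. By shrinking, repeating and reversing $\Gamma$, we can thus give its circulation at $z$ any real value, in particular $f(z)-G(z)$. By continuity and the compactness of $\Sigma$, there are $\eta_0>0$ and a finite family of closed paths such that each $z\in\Sigma$ has a member $\Lambda_z$ with
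\begin{equation}\label{loops}
\begin{gathered}
\max_{\Lambda_z}\mu\le1-\mu(z)-\eta_0,\\
|F_{\Lambda_z}(z)+G(z)-f(z)|\le\theta .
\end{gathered}
\end{equation}

\emph{Step 2: contact with the wall.} Consider $z\in\Sigma$ and $x\in\Omega\setminus\Omega_{\pi_z}$ with $\mu(x)\le\mu(z)+2\eta$. We claim that, uniformly over such pairs,
\begin{equation}\label{contact}
|x-z|+|F_{\pi_z}(x)-G(z)|\to0\quad\text{as }\eta\to0 .
\end{equation}
Take a sequence of such pairs with $\eta\to0$, along which $z$, $x$ and the exit point of $x$ converge. In the limit, put $\lambda=\mu(z)$. Then $x/\lambda\in\overline\Omega$, and for some $t\in[0,1]$ the limiting exit point is
$$x+t(p(z)-z)=\lambda(x/\lambda)+(1-\lambda)\,tp(z)\in\partial\Omega .$$
Strict convexity forces $x/\lambda=tp(z)\in\partial\Omega$. Hence $t=1$ and $x=z$. This proves \eqref{contact}.

\emph{Step 3: the list.} For a large integer $I$, let $\eta=(1-2\theta)/I$ and $\ell_i=1-\theta-i\eta$, $0\le i\le I$. We require $\eta\le\min(\theta,\eta_0/2)$. If $\mu(x)>\ell_i$ and $z=\ell_ix/\mu(x)$, then
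$$\mu(x+p(z)-z)=\mu(x)+1-\ell_i>1 ,$$
and, with $z$ fixed, the left side still exceeds $1$ for nearby $x$. By compactness, finitely many segments $\pi_z$ with $\mu(z)=\ell_i$ remove all points with $\mu\ge\ell_i+\eta$. Call these segments round $i$. Our list consists of rounds $0,\dots,I$, followed by $\pi_*$.

The points entering a round $i\ge1$ satisfy $\mu<\ell_i+2\eta$. By \eqref{loops} and the sublinearity of $\mu$, they belong to $\Omega_{\Lambda_z}$ for each $z$ of that round. We apply Lemma \ref{insert}, attaching $\Lambda_z$ to $\pi_z$ in the rounds $i\ge1$ and trivial loops elsewhere.

The function $f$ is uniformly continuous, and so is each of the finitely many functions $F_{\Lambda_z}$ on $\Omega_{\Lambda_z}$. For large $I$, \eqref{loops} and \eqref{contact} therefore give $|F_\gamma-f|\le2\theta$ on the cells of the rounds $i\ge1$. The other cells lie in $\{\mu\ge1-\theta\}\cup\{\mu<2\theta\}$, and on them $|F_\gamma|\le\|b\|_\infty\diam\Omega$. Hence
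$$\|F_\gamma-f\|\le C(1+\|f\|_\infty)\sqrt\theta ,$$
and the density is proved.

\emph{Step 4: proof of (i).} Fix a sweeping path with $\|F_\gamma-y_1\|<\varepsilon$. Lemma \ref{fast} with $\delta=T$ gives the upper bound, with $c_2=|\gamma|$.

For the lower bound, let $a=\|y_1-y_0\|-\varepsilon>0$ and choose $v\in V$ with $\|v-y_0\|\le a/4$. Estimate \eqref{energy}, applied to $y-S(t)v$, gives
$$\|y(T)-S(T)v\|\le a/4+(\|\nabla v\|+\|b\|)\sqrt T\,\|u\|_U .$$
If $\|y(T)-y_1\|\le\varepsilon$ and $T$ is small, the left side is at least $a/2$.

\emph{Step 5: proof of (ii).} Let $\|y_0\|\le R$ and $\varepsilon>0$. Fix a sweeping path of length $L$ with $\|F_\gamma\|<\varepsilon$. Use the control of Lemma \ref{fast} with $\delta=\sqrt r$, followed by $u=0$. For $r$ small, independently of $y_0$, we have $\|y(\delta)\|\le\varepsilon$. By \eqref{energy},
$$J_r(u)\le\sqrt r\,\Big((R+L\|b\|)^2+\frac{L^2}2\Big)+\frac{\varepsilon^2}{2\lambda_1}.$$
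We let $r\to0$, and then $\varepsilon\to0$.
\end{pf}

\section{Some examples}\label{s4}
In dimension one every field is a gradient. So the system simulated in \cite{AOY} falls under Theorem \ref{main}(i).

Now let $\Omega$ be the unit disc, and write $x^\perp=(-x_2,x_1)$. The three fields below have components in $H^2\cap H_0^1$. The table gives the cost, as $T\to0$, of steering $0$ to within distance $1$ of a sufficiently large constant. The three rows follow from Theorem \ref{main}, from Theorems \ref{upper} and \ref{lower}, and from Theorem \ref{cheap}, respectively.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cc}
\hline
$b(x)$&$\mathcal C_T$\\
\hline
$(1-|x|^2)\,x$&$+\infty$\\
$(1-4|x|^2)_+^2\,x^\perp$&between $e^{c/T}$ and $e^{C/T}$\\
$(1-|x|^2)\,x^\perp$&of order $T^{-1/2}$\\
\hline
\end{tabular}
\end{center}

In all three cases, the control in the linearized equation $\dot y=\Delta y+u\cdot b$ has no effect on the radial part of the state.

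For the third field, the optimal value of \eqref{J} tends to $0$ with $r$. This fails for the first field, which equals $\nabla\beta$ with $\beta=-\frac14(1-|x|^2)^2\in V$. Indeed, take $y_0=-\beta$. Testing \eqref{sys} with $y+\beta$ gives $\frac d{dt}\|y+\beta\|^2\le\frac12\|b\|^2$. Hence, for all $u$ and $r$,
$$J_r(u)\ge\int_0^\infty\Big(\|\beta\|-\|b\|\sqrt{t/2}\Big)_+^2dt=\frac{\|\beta\|^4}{3\|b\|^2}>0 .$$

Finally, take $b=x^\perp/|x|^2$, which has zero curl. On the annulus $1<|x|<2$, the system is approximately controllable in every time, and Theorems \ref{upper} and \ref{lower} both apply. On a half-annulus the same field is a gradient, and the set of states reachable from any given $y_0$ is bounded.

\begin{rem}
Several ingredients have earlier sources. Collecting a line integral along loops is the principle of Brockett's nonholonomic integrator \cite{Br}. A dominant drift is used to expel the initial state in \cite{CG}. Walls are used to distinguish particles that share one input in swarm robotics \cite{SMB}. The rounding in Lemma \ref{round} is randomized rounding \cite{RT}, and the weight in Theorem \ref{lower} is of Aronson's type \cite{Ar}. Step 2 of Theorem \ref{upper} is the impulse control result of \cite{PWX}. There the impulse is an arbitrary function on $D$, whereas here it has to be produced by $N$ scalar controls.
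\end{rem}

\section{Conclusion}
On a bounded connected Lipschitz domain with $b$ H\"older continuous, system \eqref{sys} has only two behaviours. Either $b$ is a gradient and one ball absorbs all controlled trajectories, or the system is approximately controllable in arbitrarily short time. Under the hypotheses of Theorems \ref{upper} to \ref{cheap}, the order of the cost depends on the curl of $b$ near the wall. We have not determined that order for general domains with non-zero curl near the wall. Our exponential lower bound concerns large targets only, and exact null controllability is not addressed.

\end{document}
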